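# What If the Discount Rate Is Not Constant? The Limits of Discounted Values and the Catching-Up Value

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic dynamic programs, with randomized policies, in which discount rates go to zero uniformly but may differ from date to date. Suppose relative values are uniformly bounded. Then the limit points of the normalized value form an interval whose left end is Dutta's lower strong long-run average value. A policy is weakly maximal if and only if its discounted loss vanishes along some sequence of vanishing rates. Suppose also that the normalized values are totally bounded in the supremum norm. Then the right end is the upper strong long-run average value, and a policy is catching-up optimal if and only if its loss vanishes along every such sequence. Under both conditions the catching-up criterion has a value, which is an almost periodic solution of the undiscounted Bellman recursion. Policies that are ε-catching-up optimal exist for every ε > 0 exactly when the mean of this value equals the limit of the constant-rate values. *Journal of Economic Literature* Classification Numbers C61, D90.

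## 1. Introduction

Dutta [11] asked what discounted optima converge to as the discount rate goes to zero. To obtain a finer answer than long-run averages allow, he introduced the strong long-run average, the sum of expected rewards net of the optimal average. This sum need not converge, so there is a lower value $V_*$ and an upper value $V^*$. His convergence theorem concerns $V_*$. The upper value enters through the hypothesis $V_*=V^*$, under which strong long-run average optima are catching-up optimal. We show that both values, and the gap between them, have an exact meaning in terms of discounting.

The rate that goes to zero in [11] is the same in every period. A planner who faces a changing risk of termination, or interest rates that follow a cycle, may know that rates are small without knowing that they are constant. Which limits can optimal values have if we know only that every rate is small? Which policies remain nearly optimal?

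Small variations in small rates do matter. A planner can move rewards ahead of the dates at which the rate is high. Each move gains an amount of the order of the rate, but the number of relevant moves is of the order of its reciprocal. The best moves also change with the rates, so summability theorems for a fixed reward stream do not settle the question.

We work in Dutta's model and allow randomized policies. Two conditions are used. *Uniform value boundedness* says that the advantage of one initial state over another is bounded, uniformly in the states and the discount factor. *Value compactness* says that the normalized values, over all schedules of rates, form a totally bounded set. The results are as follows.

**The Set of Limits:** Theorem 2 and Corollary 2 say:

*Under uniform value boundedness, the limit points of the normalized discounted value form an interval with left end $V_*$. If value compactness also holds, the interval is exactly $[V_*,V^*]$.*

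Under the two conditions, Dutta's hypothesis $V_*=V^*$ is therefore necessary and sufficient for the limit to be independent of how the rates vanish.

**The Criteria of Gale and Brock:** The loss of a policy is the amount by which its total discounted reward falls short of the optimum. Theorem 3 says:

*Under uniform value boundedness, a policy is weakly maximal if and only if its loss goes to zero along some sequence of vanishing rates. If value compactness also holds, it is catching-up optimal if and only if its loss goes to zero along every such sequence.*

**The Catching-Up Value:** Catching-up is defined by pairwise comparisons, and its lack of a recursive form was one of Dutta's reasons for proposing a substitute. Our main tool supplies such a form. Theorems 1 and 5 and Corollary 1 say:

*Under both conditions, the undiscounted Bellman recursion has a distinguished almost periodic solution $(U_T)$. A policy is catching-up optimal if and only if its $T$-period net reward minus $U_T$ tends to zero. Policies that are ε-catching-up optimal exist for every ε > 0 if and only if the mean of $U_T$ equals the limit of the normalized constant-rate values.*

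These results assume no turnpike property, ergodicity or uniqueness of optimal actions. Example 3 shows that value compactness cannot be replaced by the classical equicontinuity condition for constant rates.

We now turn to earlier work. In finite problems, vanishing constant rates correspond to the Cesàro-averaged form of catching-up (Blackwell [2], Denardo and Miller [9], Lippman [15]; see Jonsson [13] for an axiomatic account). Catching-up optima themselves were studied by Gale [12], Denardo and Rothblum [10] and Leizarowitz [14], among others. They can fail to exist even in ergodic problems (Nowak and Vega-Amaya [19]). Davini, Fathi, Iturriaga and Zavidovique [7, 8] proved that normalized constant-rate values converge in controllable deterministic problems on compact spaces. Ni, Yan and Zavidovique [18] study how state-dependent discounting selects among limits.

The closest work on general time weights is by Renault [20], whose total boundedness condition is the model for ours. His theorem concerns the average reward per period, as do the results of Neyman [17] and Cannarsa et al. [4]. Under uniform value boundedness that average has a single limit for all vanishing rates, and our question concerns the next term. To our knowledge, the set of limits of this term, the almost periodic catching-up value and the resulting existence test have not been identified before.

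Section 2 describes the problem and Section 3 the catching-up value. Sections 4 and 5 treat values and policies under vanishing rates. Section 6 treats smooth rates and existence. Sections 7 and 8 give applications and examples, and Section 9 concludes. Proofs are collected in Section 10.

## 2. The Stochastic Dynamic Programming Problem

### 2.1. Some Definitions

We write $\|f\|$ for the supremum norm and $\mu(f)$ for $\int f\,d\mu$. A set of non-negative integers has *bounded gaps* if, for some $\ell$, it meets every block of $\ell$ consecutive non-negative integers. A sequence $(x_T)_{T\ge0}$ in a normed space is *almost periodic* if, for each $\varepsilon>0$, the set $\{n:\sup_T\|x_{T+n}-x_T\|\le\varepsilon\}$ has bounded gaps.

We use the following facts about real almost periodic sequences [5]. They form a vector space that contains the periodic sequences. Each has a Cesàro mean, and its upper and lower limits equal its supremum and infimum. A non-negative one with mean zero vanishes identically.

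A *horizon law* is a probability distribution $\theta$ on $\{0,1,2,\dots\}$. It is *finite* if its support is finite. We write $\langle\theta,x\rangle=\sum_T\theta_Tx_T$, and $\theta^{[n]}$ for $\theta$ shifted $n$ places to the right. The *variation* of $\theta$ is $\operatorname{var}\theta=\|\theta-\theta^{[1]}\|_1$.

### 2.2. The Problem and the Criteria

The data $\langle S,A,q,r\rangle$ are as in [11]. The state space $S$ is a non-empty closed subset of a Euclidean space, and the action space $A$ is a non-empty compact metric space. The transition probability $q(\cdot\mid s,a)$ is weakly continuous. The reward $r(s,a)$ is bounded and upper semi-continuous (usc). A policy $\pi$ may depend on the history and, unlike in [11], may randomize.

**Discounting:** A *schedule* is a sequence $\rho=(\rho_t)_{t\ge1}$ of rates in $(0,1)$ for which the weights $D_0=1$, $D_t=\prod_{k\le t}(1-\rho_k)$ are summable. Put $|\rho|=\sup_t\rho_t$ and

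$$V^\pi(s,\rho)=E^\pi_s\sum_{t\ge0}D_t\,r(s_t,a_t),\qquad V(s,\rho)=\sup_\pi V^\pi(s,\rho).$$

When every rate equals $1-\delta$ we write $V(s,\delta)$. Our first condition is the two-sided uniform version of Dutta's value boundedness.

**(A1)** *Uniform value boundedness.* $\sup_{s,z,\delta}|V(s,\delta)-V(z,\delta)|<\infty$.

Under (A1) the long-run average value is a constant $\nu$ (see [11] or Lemma 1). Define the $T$-period net reward, the normalized value and the Bellman operator by

$$F^\pi_T(s)=E^\pi_s\sum_{t<T}\big(r(s_t,a_t)-\nu\big),\qquad W(s,\rho)=V(s,\rho)-\nu\sum_tD_t,$$

$$Lf(s)=\max_a\Big\{r(s,a)-\nu+\int f\,dq(\cdot\mid s,a)\Big\}.$$

A schedule determines the horizon law $\theta(\rho)$ with $\theta_0=0$ and $\theta_T=\rho_TD_{T-1}$. Since $D_t=\sum_{T>t}\theta_T$,

$$V^\pi(s,\rho)-\nu\sum_tD_t=\langle\theta(\rho),F^\pi(s)\rangle.\tag{1}$$

**Strong Long-Run Average:** The lower and upper values are

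$$V_*(s)=\sup_\pi\liminf_TF^\pi_T(s),\qquad V^*(s)=\sup_\pi\limsup_TF^\pi_T(s).$$

**Catching-Up:** A policy $\pi$ is *ε-catching-up optimal* from $s$ if $\limsup_T\big(F^{\pi'}_T(s)-F^\pi_T(s)\big)\le\varepsilon$ for every $\pi'$. For $\varepsilon=0$ it is *catching-up optimal* [12]. It is *weakly maximal* from $s$ if $\liminf_T\big(F^{\pi'}_T(s)-F^\pi_T(s)\big)\le0$ for every $\pi'$ [3].

Our second condition is:

**(A2)** *Value compactness.* The set $\mathcal W=\{W(\cdot,\rho):\rho\text{ a schedule}\}$ is totally bounded in the supremum norm.

Under (A1), $\mathcal W$ is bounded (Lemma 2). If $S$ is compact, (A2) then follows from equicontinuity of $\mathcal W$. This is the condition of Ross [22], imposed on all schedules.

## 3. The Catching-Up Value

The following result underlies everything we prove under (A2).

**Theorem 1:** *Assume (A1) and (A2). There is a unique bounded usc function $U$ such that the sequence $U_T=L^TU$ is almost periodic and has the following properties.*

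*(i) For every $\varepsilon>0$ there is $N(\varepsilon)$ such that, for every state $s$ and policy $\pi$, the inequality $F_T^\pi(s)>U_T(s)+\varepsilon$ holds for at most $N(\varepsilon)$ horizons $T$.*

*(ii) For every $s$, every $\varepsilon>0$ and every infinite set $\mathcal T$ of horizons, some non-randomized Markov policy $\pi$ satisfies $F_T^\pi(s)\ge U_T(s)-\varepsilon$ for infinitely many $T\in\mathcal T$.*

We call $(U_T)$ the *catching-up value* and write $\bar U(s)$ for the Cesàro mean of $U_T(s)$.

The finite-horizon values $L^T0$ satisfy (i) trivially. They can violate (ii), because they include gains from running down capital just before the horizon. The catching-up value retains only the gains that can be repeated indefinitely at an arbitrarily small total cost.

**Corollary 1:** *Assume (A1) and (A2). For every state $s$ and bounded sequence $c$,*

$$\sup_\pi\limsup_T\big(F_T^\pi(s)-c_T\big)=\limsup_T\big(U_T(s)-c_T\big).\tag{2}$$

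*In particular $V^*(s)=\sup_TU_T(s)$. A policy $\pi$ is ε-catching-up optimal from $s$ if and only if $\limsup_T\big(U_T(s)-F^\pi_T(s)\big)\le\varepsilon$. It is catching-up optimal if and only if $F_T^\pi(s)-U_T(s)\to0$.*

The sequence $(U_T)$ need not be periodic. Suppose the state follows an irrational rotation $R$ of the circle and the reward is $h(s)-h(Rs)$, with $h$ continuous. Then $U_T=h-h\circ R^T$.

## 4. Convergence to the Strong Long-Run Average Values

The *limit set* of a function of $\rho$ is the set of its limits along sequences of schedules with $|\rho^k|\to0$. It costs nothing to measure values against an arbitrary benchmark $c$, and doing so will also give the results on policies.

**Theorem 2:** *Assume (A1), and fix a state $s$ and a bounded sequence $c$.*

*(i) The limit set of $W(s,\rho)-\langle\theta(\rho),c\rangle$ is a compact interval. Its left end is $\sup_\pi\liminf_T\big(F_T^\pi(s)-c_T\big)$.*

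*(ii) If (A2) also holds, its right end is $\sup_\pi\limsup_T\big(F_T^\pi(s)-c_T\big)$.*

Taking $c=0$ gives:

**Corollary 2:** *Under (A1) and (A2), the limit set of $W(s,\rho)$ is $[V_*(s),V^*(s)]$. Hence $W(s,\rho)$ converges as $|\rho|\to0$ if and only if $V_*(s)=V^*(s)$.*

A planner who holds one policy fixed secures one inequality at each end. The content of the theorem is that adapting the policy to the schedule improves neither the worst limit nor the best.

## 5. The Relation Between Discounted and Undiscounted Criteria

Define the *loss* of $\pi$ as $V(s,\rho)-V^\pi(s,\rho)$. It is measured in total reward and is not divided by $\sum_t D_t$.

**Theorem 3:** *Assume (A1).*

*(i) A policy is weakly maximal from $s$ if and only if its loss tends to zero along some sequence of schedules with $|\rho^k|\to0$.*

*(ii) If (A2) also holds, a policy is catching-up optimal from $s$ if and only if its loss tends to zero along every such sequence.*

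Part (ii) is a uniform guarantee. Given $\varepsilon>0$, a catching-up optimal policy is within $\varepsilon$ of the optimum for all schedules whose rates lie below a single threshold. The theorem concerns losses, and does not assert that the exact maximizers converge.

## 6. Smooth Rates and the Existence of Catching-Up Optima

We next locate the constant-rate limit inside the interval. Call a sequence of schedules *smooth* if $\operatorname{var}\theta(\rho^k)\to0$. A non-increasing schedule has $\operatorname{var}\theta(\rho)=2\rho_1$. Vanishing constant rates are therefore smooth, and so are vanishing rates that decline with time. We shall also refer to:

**(A3)** *Value iteration converges.* For each $f\in\mathcal W$, the sequence $L^nf$ converges uniformly.

**Theorem 4:** *Assume (A1) and (A2).*

*(i) There is a function $\widehat W=L\widehat W$ such that $W(\cdot,\rho^k)\to\widehat W$ uniformly along every smooth sequence. Moreover*

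$$V_*\le\widehat W\le\bar U\le V^*.\tag{3}$$

*(ii) If (A3) also holds, then $\widehat W=V_*$ and $U_T=V^*$ for all $T$.*

For constant rates, and a next state that is chosen freely from a compact space with continuous rewards, the convergence in (i) is the theorem of [8]. Part (ii) gives the conclusion of [11, Theorem 5(i)] without the value finiteness assumed there, at the price of (A1)–(A3) and randomization. All three inequalities in (3) can be strict at once (Example 1). The middle one decides existence.

**Theorem 5:** *Assume (A1) and (A2).*

*(i) There is an ε-catching-up optimal policy from $s$ for every $\varepsilon>0$ if and only if $\widehat W(s)=\bar U(s)$. Under (A3) this condition reads $V_*(s)=V^*(s)$.*

*(ii) If $S$ and $A$ are finite, the same condition is necessary and sufficient for a catching-up optimal policy from $s$ to exist. When it holds, every stationary policy that is optimal for all constant discount factors near one is such a policy.*

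In (i), $\varepsilon$ cannot in general be taken to be zero. Consider Gale's cake-eating problem on $[0,1]$, with an increasing, strictly concave utility $u$ such that $u(0)=0$ and $u'(0)=1$. The normalized values are bounded and 1-Lipschitz, and $V_*(s)=V^*(s)=s$. No policy attains this value when $s>0$.

## 7. Applications and Discussion

The conditions can be checked without solving the undiscounted problem.

**Proposition 1:** *Let $S$ be compact and $r$ continuous.*

*(i) Suppose $q(\cdot\mid s,a)$ has a density $g(s';s,a)$, with respect to a fixed finite measure, that is jointly continuous and strictly positive. Then (A1), (A2) and (A3) hold.*

*(ii) Suppose $A=S$ and the action is the next state. Then (A1) and (A2) hold.*

Case (i) is a continuous version of the stochastic problems of [11], with no monotonicity requirement. Case (ii) covers adjustment cost models, convex or not, including those whose optimal paths cycle.

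**Proposition 2:** *Assume (A1). Then (A2) holds in each of the following cases.*

*(i) $S$ is finite.*

*(ii) $S$ is convex, each $V(\cdot,\rho)$ is concave, and all the measures $q(\cdot\mid s,a)$ are supported in one compact subset of the interior of $S$.*

Strict concavity is not needed in (ii).

## 8. Examples

**Example 1:** *All inequalities in (3) can be strict, and randomization matters for $V_*$.*

The example is of the type used in [9]. Let $S=\{0,1,-1\}$ and $A=\{1,-1\}$. State $\pm1$ pays $\pm1$ and leads to state $\mp1$. At state $0$, action $a$ leads to state $a$. It pays $0$ if $a=1$ and $\frac12$ if $a=-1$.

Here $\nu=0$. From state $0$, the net rewards at odd and even horizons are $(0,1)$ under the first action and $(\frac12,-\frac12)$ under the second. If $\theta(\rho)$ puts mass $x$ on odd horizons, then $W(0,\rho)=\max\{1-x,\,x-\frac12\}$. At state $0$,

$$V_*=\tfrac14,\qquad\widehat W=\tfrac12,\qquad\bar U=\tfrac34,\qquad V^*=1.$$

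A fair lottery attains $V_*$. Without lotteries the lower value is $0$, which is not a limit of discounted values.

**Example 2:** *The interval can be non-degenerate when all transition probabilities are positive.*

Let $S=\{0,1\}$ and $A=\{\frac12,\frac34\}$. Put $q(1\mid0,a)=a$, $q(1\mid1,a)=\frac14$ and $r(s,a)=s-q(1\mid s,a)$. Then $\nu=0$ and $F_T(0)=-p_T$, where $p_T$ is the probability of state $1$ at date $T$. The feasible paths are those with

$$\tfrac12-\tfrac14p_T\le p_{T+1}\le\tfrac34-\tfrac12p_T.$$

Hence $\limsup p_T\ge\frac25$, with equality if $a=\frac12$ is always used. Also $p_{T+2}\ge\frac5{16}+\frac18p_T$, so $\liminf p_T\ge\frac5{14}$, with equality if the actions alternate. The limit set from state $0$ is $[-\frac25,-\frac5{14}]$. By Theorem 4(ii), constant rates select its left end.

**Example 3:** *Equicontinuity for constant rates cannot replace (A2).*

For $n\ge2$, let $x^n$ be the sequence with $x^n_T=(-1)^T$ for $n\le T\le n^2$ and $x^n_T=0$ otherwise. Let $x^\infty=0$. Let $X$ be the closure, in the product topology, of the set of all left shifts of these sequences. It is a compact subset of a Cantor space and so embeds in the real line.

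Put $S=X\cup\{o\}$, with $o$ isolated, and $A=\{2,3,\dots,\infty\}$. A state $x\in X$ pays $x_1-x_0$ and moves to its left shift. At $o$, action $n$ pays $0$ and leads to the left shift of $x^n$. Rewards and transitions are continuous, (A1) holds, and $\nu=0$.

Action $n$ gives $F_T(o)=x^n_T$, so $F_T^\pi(o)\to0$ for every policy. Thus $V_*(o)=V^*(o)=0$, and every policy is catching-up optimal from $o$.

The non-zero entries of any $x\in X$ form a single alternating block. For constant rates this gives $|W(x,\delta)+x_0|\le1-\delta$ and $|W(o,\delta)|\le1-\delta$. The map $\delta\mapsto W(\cdot,\delta)\in C(S)$ therefore extends continuously to $[0,1]$, and the constant-rate values are equicontinuous.

Now let the rate be $\varepsilon$ at even dates and $\varepsilon^2$ at odd dates, and take $n=\lceil\varepsilon^{-2/3}\rceil$. As $\varepsilon\to0$, the mass of $\theta(\rho)$ on the even horizons in $[n,n^2]$ tends to one. So $W(o,\rho)\to1$, and the conclusions of Theorems 2(ii) and 3(ii) both fail.

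## 9. Conclusions

Under uniform value boundedness and value compactness, and with randomization allowed, each undiscounted notion considered here has a counterpart under small discount rates. The two strong long-run average values are the smallest and largest limits of normalized values. Weak maximality is asymptotic optimality for some vanishing rates, and catching-up is asymptotic optimality for all of them.

Constant rates select one point of the interval of limits. Comparing that point with the mean of the catching-up value determines whether, for every tolerance, one policy is nearly optimal for all sufficiently patient planners. We have not treated problems whose relative values are bounded below only pointwise, which Dutta's condition allows.

## 10. Proofs

### 10.1. Preliminaries

We use standard facts of dynamic programming with usc data [1, Chapters 7–9]. The operator $L$ preserves bounded usc functions, and its maximum is attained by a Borel selector. Backward induction solves finite-horizon problems by non-randomized Markov policies. The function $V(\cdot,\delta)$ is usc and satisfies the Bellman equation. Further, $L$ is monotone, commutes with the addition of constants and is non-expansive.

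A *plan* from an initial law $\lambda$ is a sequence $(\sigma_t)$ of probability measures on $S\times A$ whose state marginals satisfy $\mu_0=\lambda$ and $\mu_{t+1}=\int q\,d\sigma_t$. Every policy induces a plan. By disintegration, every plan is induced by a randomized Markov policy.

The plans from $\lambda$ form a convex set, which is compact in the product of the weak topologies. Indeed, the defining equations are closed conditions. If the possible $\mu_t$ form a compact set, so do the possible $\sigma_t$, because $A$ is compact, and hence so do the possible $\mu_{t+1}$.

The net reward $F_T=\sum_{t<T}\sigma_t(r-\nu)$ is an affine usc function of the plan. For every plan, all $T\le T'$ and every bounded usc $f$,

$$F_{T'}-F_T+\mu_{T'}(f)\le\mu_T(L^{T'-T}f).\tag{4}$$

Condition (A1) is assumed through Section 10.4.

**Lemma 1:** *There are $\nu$ and $M>0$ such that $\|L^n0\|\le M$ for all $n$. Every plan satisfies $F_{T'}-F_T\le M$ for $T\le T'$. From every initial law there is a plan, called safe, with $F_T\ge-2M$ for all $T$.*

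*Proof:* Let $M/2>0$ bound the supremum in (A1), and let $L_0$ be the Bellman operator with $r$ in place of $r-\nu$. Fix $z\in S$, and put $\psi=V(\cdot,\delta)-V(z,\delta)$ and $\nu_\delta=(1-\delta)V(z,\delta)$. The Bellman equation reads $\psi+\nu_\delta=L_0(\delta\psi)$. Hence $\|L_0\psi-\psi-\nu_\delta\|\le(1-\delta)M/2$, and iteration gives

$$\|L_0^n0-n\nu_\delta\|\le M+n(1-\delta)M/2.$$

Let $\delta\uparrow1$ along a sequence on which $\nu_\delta$ converges, and call the limit $\nu$. This proves the first claim. The second follows from (4) with $f=0$.

An optimal $n$-period plan has $F_n\ge-M$, and therefore $F_T\ge-2M$ for all $T\le n$. Compactness of the set of plans gives the third claim. •

It follows that $\nu$ is the long-run average value. It also follows that $(F_T)$ is either bounded or tends to $-\infty$.

For any horizon law put $W_\theta(s)=\sup_\pi\langle\theta,F^\pi(s)\rangle$. The sums are well defined because $F_T\le M$. By (1), $W(\cdot,\rho)=W_{\theta(\rho)}$.

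**Lemma 2:** *(a) $-2M\le W_\theta\le M$. For any countable mixture, $W_{\sum_kw_k\theta^k}\le\sum_kw_kW_{\theta^k}$.*

*(b) The map $\theta\mapsto W_\theta$ is uniformly continuous from $\ell^1$ to the supremum norm.*

*(c) $W_\theta$ is usc and $W_{\theta^{[1]}}=LW_\theta$. Mixing $\theta$ with the point mass at $0$, in proportions $\beta$ and $1-\beta$, gives the value $\beta W_\theta$.*

*Proof:* Part (a) follows from Lemma 1 and the linearity of $\langle\theta,F\rangle$ in $\theta$.

For (b), fix $K>0$ and a plan with $\langle\theta,F\rangle\ge-3M$. Only such plans matter for $W_\theta$. Let $\tau$ be the first date with $F_\tau<-K$; if there is none, leave the plan unchanged. For $T\ge\tau$ we have $F_T\le M-K$, so $\sum_{T\ge\tau}\theta_T\le4M/K$.

Switch to a safe plan at date $\tau$. The new rewards satisfy $F'_T\ge F_\tau-2M\ge F_T-3M$ for $T\ge\tau$. They also satisfy $|F'_T|\le K+\|r-\nu\|+2M$ for all $T$. Hence, for every horizon law $\theta'$,

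$$W_{\theta'}\ge W_\theta-12M^2/K-\big(K+\|r-\nu\|+2M\big)\|\theta-\theta'\|_1.$$

Since $K$ is arbitrary, this proves (b). Part (c) holds for finite $\theta$ by backward induction, and in general by (b). •

Let $\mathcal K$ be the closure of $\{W_\theta:\theta\text{ a horizon law}\}$. The values of finite horizon laws are dense in it. By Lemma 2, $L\mathcal K\subset\mathcal K$ and $\beta\mathcal K\subset\mathcal K$ for $\beta\in[0,1]$.

The laws $\theta(\rho)$ are exactly those with finite mean, $\theta_0=0$ and $\theta_T>0$ for $T\ge1$. They are dense among the laws with $\theta_0=0$. Thus $L\mathcal K\subset\overline{\mathcal W}$, and each $W_\theta$ has the form $\beta f$ with $\beta\in[0,1]$ and $f\in\overline{\mathcal W}$. In particular, *$\mathcal K$ is compact under (A2)*.

### 10.2. The Catching-Up Value

Assume (A2). Give the non-expansive maps of $\mathcal K$ into itself the metric $d(P,Q)=\sup_{f\in\mathcal K}\|Pf-Qf\|$. They form a compact space by the Arzelà–Ascoli theorem, and composition is jointly continuous. Let $G$ be the set of cluster points of the sequence $(L^n)$.

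The next lemma is a classical fact about non-expansive dynamics; see Dafermos and Slemrod [6]. For finite problems it corresponds to the asymptotic periodicity of value iteration [23]. We include the short proof.

**Lemma 3:** *$G$ is a compact commutative group on which $d$ is translation invariant. Let $J$ be its identity and $\gamma_n=L^nJ$. Then $\gamma_n\in G$, $\gamma_{m+n}=\gamma_m\gamma_n$ and $d(L^n,\gamma_n)\to0$. For every $\eta>0$, the set $\{n:d(\gamma_n,J)\le\eta\}$ has bounded gaps.*

*Proof:* By continuity, $G$ is a non-empty compact commutative semigroup. Its elements commute with $L$, and $LG\subset G$.

Given $P,Q\in G$, choose $L^{n_k}\to P$ and $L^{m_k}\to Q$ with $m_k-n_k\to\infty$. Any cluster point $R$ of $L^{m_k-n_k}$ belongs to $G$ and satisfies $PR=Q$. So $G$ is a group. Translations and their inverses are non-expansive, so they are isometries.

If $L^{n_k}\to P$ with $n_k\to\infty$, then $\gamma_{n_k}\to PJ=P$. This proves that $d(L^n,\gamma_n)\to0$ and that $(\gamma_n)$ is dense in $G$.

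Finally, choose $n_1,\dots,n_j$ so that the $\gamma_{n_i}$ are $\eta$-dense in $G$. For any $n$, some $\gamma_{n_i}$ is within $\eta$ of $\gamma_n^{-1}$, and then $d(\gamma_{n+n_i},J)\le\eta$. •

For $\beta\in(0,1)$, the map $f\mapsto J(\beta f)$ is a contraction of $\mathcal K$. Let $u_\beta$ be its fixed point:

$$u_\beta=J(\beta u_\beta).\tag{5}$$

One can think of $u_\beta$ as the value when discounting occurs only at widely separated dates, all in the same phase.

Let $U$ be a uniform limit of $u_\beta$ along some sequence $\beta\uparrow1$. Below, $\beta$ is always taken from this sequence. By (5), $JU=U$. Hence $U_T=L^TU=\gamma_TU$ and

$$\|U_{T+n}-U_T\|\le d(\gamma_{T+n},\gamma_T)=d(\gamma_n,J).\tag{6}$$

By Lemma 3, $(U_T)$ is almost periodic.

The next lemma bounds a number of exceptional dates, as the value-loss arguments of turnpike theory do [16]. Here the bound comes from recurrence.

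**Lemma 4:** *For every $\varepsilon>0$ there is $N(\varepsilon)$ such that every plan, from any initial law, has at most $N(\varepsilon)$ dates $T$ with*

$$F_T\ge-2M-1\quad\text{and}\quad\mu_T(U)<-\varepsilon.\tag{7}$$

*Proof:* Choose $\beta$ with $\|U-u_\beta\|\le\varepsilon/2$, and put $\eta=(1-\beta)\varepsilon/6$. Choose $m\ge1$ with $d(L^n,\gamma_n)\le\eta/2$ for $n\ge m$. Write $x_T=\mu_T(u_\beta)$.

At a date satisfying (7) we have $x_T<-\varepsilon/2$, and $(\gamma_T,F_T,x_T)$ lies in the compact set

$$G\times[-2M-1,M]\times[-2M,M].$$

Cover this set by $k$ cells, each of diameter at most $\eta/2$ in every coordinate. The numbers $k$ and $m$ do not depend on the plan.

Suppose more than $km$ dates satisfy (7). Then one cell contains the triples of two such dates $T<T'$ with $n=T'-T\ge m$. For them,

$$d(L^n,J)\le d(L^n,\gamma_n)+d(\gamma_{T'},\gamma_T)\le\eta.$$

By (5) and (4),

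$$x_T\ge\mu_T\big(L^n(\beta u_\beta)\big)-\eta\ge F_{T'}-F_T+\beta x_{T'}-\eta\ge\beta x_T-3\eta.$$

Thus $x_T\ge-3\eta/(1-\beta)=-\varepsilon/2$, a contradiction. Take $N(\varepsilon)=km$. •

The following lemma says that the benchmark can nearly be reached while preserving the ability to reach it again.

**Lemma 5:** *Let $\lambda$ be an initial law, $\mathcal T$ an infinite set of horizons and $\eta\in(0,1]$. There are a non-randomized Markov policy and $T\in\mathcal T$ such that*

$$F_T\ge\lambda(U_T)-\eta\quad\text{and}\quad\mu_T(U)\ge-\eta.\tag{8}$$

*Proof:* Put $\zeta=\eta/10$. Choose $\beta$ so close to one that

$$\|U-u_\beta\|\le\zeta,\qquad2M(1-\beta)\le\zeta,\qquad N(\eta)(1-\beta)\le\min\Big\{\frac12,\frac{\eta}{13M}\Big\}.$$

Choose $n$ with $\beta^{n-1}\le1-\beta$. Along some infinite subset of $\mathcal T$, the sequence $\gamma_t$ converges. By Lemma 3 we can pick widely spaced $t_1<\dots<t_n$ from this subset with

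$$d(\gamma_{t_k},\gamma_{t_1})\le\zeta\quad(k\le n),\qquad d(L^{t_{k+1}-t_k},J)\le(1-\beta)\zeta\quad(k<n).$$

Let $\theta$ put mass $(1-\beta)\beta^{k-1}$ on $t_k$ for $k<n$, and mass $\beta^{n-1}$ on $t_n$. No mass exceeds $1-\beta$. By Lemma 2(c), $W_\theta=L^{t_1}(\beta f_1)$, where $f_n=0$ and $f_k=L^{t_{k+1}-t_k}(\beta f_{k+1})$. By (5),

$$\|f_k-u_\beta\|\le\beta\|f_{k+1}-u_\beta\|+(1-\beta)\zeta.$$

Hence $\|f_1-u_\beta\|\le\zeta+2M\beta^{n-1}\le2\zeta$, and so $\|\beta f_1-U\|\le4\zeta$. With (6) this gives $\|W_\theta-U_{t_k}\|\le5\zeta=\eta/2$ for every $k$.

Use a non-randomized Markov policy that is optimal for $\theta$ from every state. From $\lambda$ it earns $w=\langle\theta,F\rangle=\lambda(W_\theta)\ge-2M$.

Suppose (8) fails at every $t_k$. If the first inequality fails at $t_k$, then $F_{t_k}<w-\eta/2$. Otherwise $t_k$ satisfies (7) with $\varepsilon=\eta$. By Lemma 4, the dates of this second kind have total mass $b\le N(\eta)(1-\beta)$, and at them $F_{t_k}\le M\le w+3M$. Therefore

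$$0=\langle\theta,F\rangle-w\le-(1-b)\frac\eta2+3Mb\le-\frac\eta4+\frac{3\eta}{13}<0,$$

a contradiction. •

**Proof of Theorem 1:** (i) By (4), $F_T+\mu_T(U)\le U_T(s)$. Also $U_T\ge-2M$. So $F_T>U_T(s)+\varepsilon$ implies (7), and Lemma 4 applies.

(ii) We may assume $\varepsilon\le1$. Put $\eta_j=2^{-j}\varepsilon/6$. Let $P$ be a cluster point of $(\gamma_t)_{t\in\mathcal T}$. Each set $\mathcal T_j=\{t\in\mathcal T:d(\gamma_t,P)\le\eta_j\}$ is infinite.

Start from $s$ at date $\tau_0=0$. Given the policy up to date $\tau_{j-1}$, apply Lemma 5 to the law $\mu_{\tau_{j-1}}$, the tolerance $\eta_j$ and the horizons $\{t-\tau_{j-1}:t\in\mathcal T_j,\ t>\tau_{j-1}\}$. This extends the policy to a date $\tau_j\in\mathcal T_j$ with $\mu_{\tau_j}(U)\ge-\eta_j$.

The resulting policy is non-randomized and Markov, and $F_{\tau_1}\ge U_{\tau_1}(s)-\eta_1$. For $j\ge1$, (6) gives $\|U_{\tau_{j+1}-\tau_j}-U\|\le\eta_j+\eta_{j+1}$. Hence

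$$F_{\tau_{j+1}}-F_{\tau_j}\ge\mu_{\tau_j}(U_{\tau_{j+1}-\tau_j})-\eta_{j+1}\ge-2\eta_j-2\eta_{j+1}.$$

Sum these inequalities and use $\|U_{\tau_j}-U_{\tau_1}\|\le2\eta_1$. For every $j\ge1$,

$$F_{\tau_j}\ge U_{\tau_j}(s)-6\sum_i\eta_i=U_{\tau_j}(s)-\varepsilon.$$

For uniqueness, let $U'$ have the same properties. If $U_T(s)-U'_T(s)\ge3\varepsilon$ on an infinite set of horizons, then (ii) for $U$ contradicts (i) for $U'$. By symmetry $U_T(s)-U'_T(s)\to0$. This difference is almost periodic, so it vanishes identically. •

Uniqueness also shows that $U=\lim_{\beta\uparrow1}u_\beta$, with no need for a subsequence.

**Proof of Corollary 1:** In (2), the inequality "$\le$" follows from Theorem 1(i). For "$\ge$", apply Theorem 1(ii) to a set of horizons along which $U_T(s)-c_T$ tends to its upper limit.

Taking $c=0$ gives the formula for $V^*$. If $F^\pi(s)$ is bounded, taking $c=F^\pi(s)$ gives the characterization of ε-catching-up optimality. If it is unbounded, it tends to $-\infty$, and both sides of the characterization fail. The last claim follows from the case $\varepsilon=0$ and Theorem 1(i). •

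Write $U_\bullet(s)$ for the sequence $(U_T(s))$. Since $F_T-U_T\le3M$, Theorem 1(i) also gives, for every horizon law $\theta$ and every $\varepsilon>0$,

$$W_\theta(s)\le\langle\theta,U_\bullet(s)\rangle+\varepsilon+3MN(\varepsilon)\max_T\theta_T.\tag{9}$$

### 10.3. The Set of Limits

In this subsection (A2) is used only where stated. Fix $s$ and a bounded sequence $c$. Put

$$\Phi(\theta)=W_\theta(s)-\langle\theta,c\rangle,\qquad\Lambda_*=\sup_\pi\liminf_T(F^\pi_T-c_T),\qquad\Lambda^*=\sup_\pi\limsup_T(F^\pi_T-c_T).$$

By Lemma 2, $\Phi$ is bounded, continuous and convex, including for countable mixtures. The next lemma is a standard minimax step.

**Lemma 6:** *If $a>\Lambda_*$, then for every $m$ there is a finite horizon law $\theta$, supported in $[m,\infty)$, with $\Phi(\theta)\le a$.*

*Proof:* No plan from $s$ satisfies $F_T-c_T\ge a$ for all $T\ge m$. By compactness and upper semi-continuity, there is $m'$ such that no plan satisfies these inequalities for all $T\in[m,m']$. The vectors $(F_T-c_T-a)_{m\le T\le m'}$ therefore form a convex set disjoint from the non-negative orthant. A separating vector is non-negative, and normalizing it gives $\theta$. •

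**Proof of Theorem 2:** For $\varepsilon\in(0,1)$, let $\Theta_\varepsilon=\{\theta(\rho):|\rho|\le\varepsilon\}$. It consists of the laws with finite mean and $\theta_0=0$ such that $\theta_T>0$ and

$$\theta_T\le\varepsilon\sum_{k\ge T}\theta_k\qquad(T\ge1).\tag{10}$$

This set is convex, so $\Phi(\Theta_\varepsilon)$ is an interval. The limit set is the intersection of the closures of these nested bounded intervals. It is therefore a compact interval.

Any law with infinite support and $\theta_0=0$ that satisfies (10) lies in the closure of $\Theta_\varepsilon$. To see this, take $\rho_T=\max\{\eta,\ \theta_T/\sum_{k\ge T}\theta_k\}$ and let $\eta\downarrow0$. Then $\theta(\rho)\to\theta$ coordinatewise, and hence in $\ell^1$.

(i) We have $\max_T\theta_T(\rho)\le|\rho|$. Holding fixed any policy with bounded $F$ therefore shows that the left end is at least $\Lambda_*$.

Conversely, let $a>\Lambda_*$. By Lemma 6 there are finite laws $\theta^1,\theta^2,\dots$, supported on successive disjoint blocks of positive integers, with $\Phi(\theta^k)\le a$. Put

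$$\theta=\sum_{k\ge1}\varepsilon(1-\varepsilon)^{k-1}\theta^k.$$

Then $\Phi(\theta)\le a$. For $T$ in the $k$th block,

$$\frac{\theta_T}{\sum_{j\ge T}\theta_j}\le\frac{\varepsilon\theta^k_T}{\varepsilon\theta^k_T+1-\varepsilon}\le\varepsilon.$$

So $\theta$ satisfies (10), and $\inf\Phi(\Theta_\varepsilon)\le a$. As $\varepsilon$ and $a$ are arbitrary, the left end is $\Lambda_*$.

(ii) Let $a<\Lambda^*$. Some policy has $F_T-c_T\ge a$ at positive dates $T_1<T_2<\cdots$. The law with mass $\varepsilon(1-\varepsilon)^{k-1}$ at $T_k$ satisfies (10) and has $\Phi\ge a$. So the right end is at least $\Lambda^*$.

Under (A2), inequality (9) shows that the right end is at most $\limsup_T(U_T(s)-c_T)$. By (2) this equals $\Lambda^*$. •

**Proof of Theorem 3:** Suppose $F^\pi(s)$ is bounded and take $c=F^\pi(s)$. By (1), the loss is $\Phi(\theta(\rho))$. Comparing $\pi$ with itself shows that $\Lambda_*$ and $\Lambda^*$ are non-negative. By definition, $\pi$ is weakly maximal exactly when $\Lambda_*=0$, and catching-up optimal exactly when $\Lambda^*=0$. Now apply Theorem 2.

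If $F^\pi(s)$ is unbounded, it tends to $-\infty$. Comparison with a safe plan shows that $\pi$ is neither weakly maximal nor catching-up optimal, and that its loss tends to infinity as $|\rho|\to0$. •

### 10.4. Smooth Rates and Existence

**Proof of Theorem 4:** (i) We adapt an averaging idea of Renault [20, Proposition 4.2] to normalized total rewards. Let $\theta^k$ be any horizon laws with $\operatorname{var}\theta^k\to0$, and let $w$ be a cluster point of $W_{\theta^k}$ in $\mathcal K$. By Lemma 2(b) and (c), $Lw=w$.

Let $f\in\mathcal K$ be any fixed point of $L$. Given $\varepsilon>0$, choose a finite law $\xi$ with $\|W_\xi-f\|\le\varepsilon$. The convolution $\theta^k*\xi=\sum_n\theta^k_n\xi^{[n]}$ satisfies

$$\|\theta^k*\xi-\theta^k\|_1\le\Big(\sum_jj\xi_j\Big)\operatorname{var}\theta^k\to0,\qquad W_{\theta^k*\xi}\le\sum_n\theta^k_nL^nW_\xi\le f+\varepsilon.$$

By Lemma 2(b), $w\le f$. So every such cluster point is the least fixed point of $L$ in $\mathcal K$, which we call $\widehat W$. Since $\mathcal K$ is compact,

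$$\operatorname{var}\theta^k\to0\quad\Longrightarrow\quad\|W_{\theta^k}-\widehat W\|\to0.\tag{11}$$

Theorem 2(i), applied with constant rates, gives $V_*\le\widehat W$. Applying (9) and (11) to uniform laws on $\{1,\dots,n\}$ gives $\widehat W\le\bar U$. Corollary 1 gives $\bar U\le V^*$.

(ii) Since $L\mathcal K\subset\overline{\mathcal W}$ and $L$ is non-expansive, (A3) implies that $L^nf$ converges for every $f\in\mathcal K$. Hence $G=\{J\}$, $LJ=J$ and $d(L^n,J)\to0$. So $U_T=U$ for all $T$, and $U=V^*$ by Corollary 1.

Let $a>V_*(s)$. By Lemma 6 with $c=0$, for each $m$ there is a law $\theta$ supported in $[m,\infty)$ with $W_\theta(s)\le a$. By Lemma 2(c), $W_\theta=L^mf$ for some $f\in\mathcal K$. The function $Jf$ is a fixed point of $L$ in $\mathcal K$, so

$$\widehat W(s)\le Jf(s)\le a+d(L^m,J).$$

Let $m\to\infty$ and $a\downarrow V_*(s)$. With (3), this gives $\widehat W=V_*$. •

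**Proof of Theorem 5:** (i) Use the notation of Section 10.3 with $c=U_\bullet(s)$. By Theorem 1(i), $\Lambda_*\le0$. By Corollary 1, ε-catching-up optimal policies exist for every $\varepsilon>0$ exactly when $\Lambda_*=0$.

Suppose $\Lambda_*=0$. For each $\varepsilon>0$, some policy has $\liminf_T(F_T-U_T(s))\ge-\varepsilon$. Evaluate it under uniform laws on $\{1,\dots,n\}$ and use (11). This gives $\widehat W(s)\ge\bar U(s)-\varepsilon$. With (3), $\widehat W(s)=\bar U(s)$.

Suppose instead that $\Lambda_*<-5\eta$ for some $\eta>0$. Choose $m$ with $d(L^n,\gamma_n)\le\eta$ for $n\ge m$. Lemma 6 gives a finite law $\theta$, supported in $[m,\infty)$, with $\Phi(\theta)\le-5\eta$. Write $W_\theta=L^mf$ with $f\in\mathcal K$.

Let $B=\{n:d(\gamma_n,J)\le\eta\}$. For $n\in B$,

$$\|W_{\theta^{[n]}}-W_\theta\|\le d(L^{m+n},\gamma_{m+n})+d(\gamma_{m+n},\gamma_m)+d(\gamma_m,L^m)\le3\eta.$$

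By (6), the shift changes $\langle\theta,U_\bullet(s)\rangle$ by at most $\eta$. So $\Phi(\theta^{[n]})\le-\eta$ for every $n\in B$.

By Lemma 3, there is $\ell\ge2$ such that every block of $\ell$ consecutive non-negative integers meets $B$. Divide $\{0,\dots,k\ell-1\}$ into $k$ such blocks and select one element of $B$ from each. Let $\theta'$ be the average of $\theta^{[n]}$ over the selected $n$, and $\theta''$ the average over the others. Then

$$\bar\theta^k:=\frac1{k\ell}\sum_{n<k\ell}\theta^{[n]}=\frac1\ell\,\theta'+\Big(1-\frac1\ell\Big)\theta''.$$

By convexity, $\Phi(\theta')\le-\eta$. No mass of $\theta''$ exceeds $1/(k(\ell-1))$, so (9) gives $\limsup_k\Phi(\theta'')\le0$. Hence $\limsup_k\Phi(\bar\theta^k)\le-\eta/\ell$.

On the other hand, $\operatorname{var}\bar\theta^k\le2/(k\ell)$. By (11), $\Phi(\bar\theta^k)\to\widehat W(s)-\bar U(s)$. Thus $\widehat W(s)<\bar U(s)$. The statement under (A3) follows from Theorem 4(ii).

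(ii) Necessity follows from (i). By Blackwell's theorem [2], some stationary policy is optimal for all constant discount factors near one. Take any such policy. The Abel means of its net rewards $F_T$ tend to $\widehat W(s)$, so $(F_T)$ is bounded.

In a finite Markov chain, expected rewards are the sum of a periodic sequence and a summable sequence. Hence $F_T=p_T+o(1)$, where $p$ is periodic with mean $\widehat W(s)$.

By Theorem 1(i), the almost periodic sequence $U_T(s)-p_T$ has a non-negative lower limit, and so is non-negative. If $\widehat W(s)=\bar U(s)$, its mean is zero, and it vanishes. Then $F_T-U_T(s)\to0$, and Corollary 1 applies. •

### 10.5. Applications

Under (A1), each element of $\mathcal W$ has the form $Lf$ with $f=\beta f'$, $\beta\in[0,1]$ and $f'\in\mathcal W$. In particular $\|f\|\le2M$. Write $\operatorname{osc}f=\sup f-\inf f$.

**Proof of Proposition 1:** (i) The density is bounded away from zero. So there is $\alpha\in(0,1]$ such that every $q(\cdot\mid s,a)$ dominates $\alpha$ times one fixed probability measure. The Bellman equation then gives

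$$\operatorname{osc}V(\cdot,\delta)\le\operatorname{osc}r+(1-\alpha)\operatorname{osc}V(\cdot,\delta),$$

which proves (A1). Uniform continuity of $r$ and $g$ makes the functions $Lf$ with $\|f\|\le2M$ equicontinuous. This proves (A2).

The same domination gives $\operatorname{osc}(Lf-Lf')\le(1-\alpha)\operatorname{osc}(f-f')$. So $\operatorname{osc}(L^{n+1}f-L^nf)$ decays geometrically. The function $L^{n+1}f-L^nf$ cannot have a positive infimum or a negative supremum, since monotonicity would then make the orbit of $f$ unbounded. Its norm is therefore at most its oscillation, which proves (A3).

(ii) Here $|V(s,\rho)-V(s',\rho)|\le\max_a|r(s,a)-r(s',a)|$ for every schedule. This gives (A1) and equicontinuity of $\mathcal W$, and hence (A2). •

**Proof of Proposition 2:** (i) The set $\mathcal W$ is bounded in a finite-dimensional space.

(ii) Let $S_0$ be the compact set in the statement. A uniformly bounded family of concave functions is equi-Lipschitz on any compact subset of the interior of its domain [21, Theorem 10.6]. So the restrictions to $S_0$ of the functions $\beta f'$, with $\beta\in[0,1]$ and $f'\in\mathcal W$, form a totally bounded set. Since $\|Lf-L\tilde f\|\le\sup_{S_0}|f-\tilde f|$, the set $\mathcal W$ is totally bounded. •
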